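# Disturbance Amplification in Multi-Rate Output Feedback at Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-rate output feedback reproduces any state feedback from the output samples of one input period $\tau$. Its delta operator formulation remains well behaved as $\tau\to0$ if the matched disturbance is constant in each period. We determine what happens when the disturbance is only bounded, for controllable and observable single-input plants. With a fixed number of samples per period, at least the plant order, one plus the least peak gain of linear time-invariant multi-rate controllers of order $m$ has exact order $\tau^{-\ell_m}$. The integer $\ell_m$ is given by a Bézout identity. It is zero if and only if the plant is stabilized by a continuous-time controller of the same order that uses only output derivatives below the relative degrees. For almost every single-output plant, no increase in the number of samples lowers the exponent. We also find the growth, in both sampling periods, of the minimax estimation error and of the best band of an event-triggered sliding mode controller with fixed surface and trigger.

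## 1 Introduction

Sensors can often be read faster than actuators can be updated. Hagiwara and Araki [1] showed that several output samples per input period suffice to realize any state feedback for an observable plant. The underlying reconstruction, called multi-rate state estimation (MRSE), was later combined with discrete-time sliding mode control (SMC) [2]. Its shift operator form becomes ill-conditioned at fast sampling. Kumari, Bandyopadhyay, Kim and Shim [3] therefore reformulated MRSE with the delta operator [4] and based an event-triggered SMC on it. Their observability matrix, and the vector through which the disturbance enters their estimate, converge as $\tau\to0$.

The analysis in [3] takes the disturbance to be constant in each input period, and two simulations indicate that this can be relaxed. Physical disturbances do not follow the controller's clock, which raises a question. For which plants does multi-rate feedback remain robust as $\tau\to0$, and how fast does the best design deteriorate for the others?

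The sensitivity of multi-rate controllers has long been recognized. Er and Anderson examined their practical difficulties [5] and compared them with LQG control under stochastic noise [6]. Recent minimax results [7,8] concern measurement noise when the input is known. The closest positive results come from control by artificial delays [9–11]. For a plant of relative degree $r$, a stabilizing feedback of the output and its first $r-1$ derivatives can be implemented by finite differences. Zhang and Fridman [12] obtain input-to-state stability when these derivatives determine the state, and note that small delays may amplify disturbances. For feedback, these works give sufficient conditions or assess particular designs. We know of no earlier converse or optimal growth rate.

The main contributions are the following. For a fixed number of samples, we find the exact growth of the optimal disturbance gain over all stabilizing linear time-invariant multi-rate controllers of a given order (Theorem 3). No restriction is placed on their coefficients or stability margins. Stabilizability from the derivatives below the relative degrees thus turns out to be necessary, as well as sufficient, for bounded gain. Theorem 4 allows the number of samples to grow, and is sharp for almost every single-output plant. Theorems 1 and 2 give the corresponding laws for arbitrary estimators and for the event-triggered SMC of [3].

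Section 2 collects the preliminaries. Section 3 treats estimation and SMC, and Section 4 treats linear feedback. Examples and conclusions follow in Sections 5 and 6. The longer proofs are in the appendices.

**Notation:** $D=\mathrm d/\mathrm dt$ and $\delta x(k)=(x(k+1)-x(k))/\tau$. Polynomials are real, $\deg0=-\infty$, and $\tau^{\infty}=0$. We write $f\lesssim g$ if $f\le Kg$ for all sufficiently small $\tau$, and $f\asymp g$ if also $g\lesssim f$. The constant and the threshold on $\tau$ may depend on the plant and on fixed design data. They depend on the number of samples $N$ only where $N$ is declared fixed.

## 2 Preliminaries

This section describes the plant, the controllers and the algebraic quantities that govern the results.

### 2.1 Delta operator system

Consider
$$\dot x=Ax+B(u+d),\qquad y=Cx,\tag{1}$$
with $x\in\mathbb R^n$, $n\ge2$, $y\in\mathbb R^p$ and scalar $u,d$. The following assumptions apply to all results.

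**Assumption 1.** The disturbance is measurable and $|d(t)|\le1$.

**Assumption 2.** $(A,B)$ is controllable, $(A,C)$ is observable and $\operatorname{rank}C=p$.

The input is held for periods of length $\tau$. The output is sampled without noise every $\Delta=\tau/N$, where $N\ge n$. Put $x(k)=x(k\tau)$, $A_\tau=e^{A\tau}$ and $d_k=d(k\tau+\cdot)\in L^\infty(0,\tau)$. Then
$$\delta x(k)=A_\delta x(k)+B_\delta u(k)+\Gamma d_k,\qquad \Gamma w=\frac1\tau\int_0^\tau e^{A(\tau-t)}Bw(t)\,\mathrm dt,\tag{2}$$
where $A_\delta=(A_\tau-I)/\tau=A+O(\tau)$ and $B_\delta=\Gamma\mathbf 1=B+O(\tau)$.

We use the controller canonical form and row-reduce $C$. Thus $x=(z,Dz,\dots,D^{n-1}z)^\top$ and
$$a(D)z=u+d,\qquad y_i=C_ix=b_i(D)z.$$
Here $a$ is monic of degree $n$, and $b_i$ is monic of degree $n-r_i$, with relative degrees $1\le r_1<\dots<r_p\le n$. Moreover, $b_i$ has no term $\lambda^{n-r_j}$ for $j\ne i$. When $p=1$ we write $b$ and $r$. A vector $c\in\mathbb R^n$ is identified with the polynomial of degree less than $n$ for which $c^\top x=c(D)z$.

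### 2.2 MRSE and multi-rate controllers

Let $Y_{k+1}$ stack the samples $y(k\tau+l\Delta)$, $0\le l<N$. An *exact MRSE* is a linear map
$$\bar x(k)=L_yY_k+L_uu(k-1)$$
that returns $x(k)$ whenever $d_{k-1}=0$. It is determined by $L_y$. The shift operator choice and the delta operator choice of [3] are
$$L_y^d=A_\tau(C_o^d)^+,\qquad L_y^\delta=A_\tau(C_o^\delta)^+E_pQ_p.$$
Here $+$ denotes the pseudoinverse, and $C_o^d$ has block rows $Ce^{Al\Delta}$. The matrix $E_pQ_p$ converts the samples into their forward difference quotients of orders $0,\dots,N-1$. The matrix $C_o^\delta=E_pQ_pC_o^d$ converges to $C_o$, whose block rows are $CA^l$.

A *multi-rate controller of order $m\ge1$* is
$$\eta(k+1)=A_c\eta(k)+B_cY_{k+1},\qquad u(k)=C_c\eta(k),\qquad\eta\in\mathbb R^m.\tag{3}$$
Its matrices may depend on $\tau$ and $N$ in any way. The case $m=1$ is the structure of [1] and contains every law $u=F\bar x$. A linear law that stores $m$ past inputs and $m$ output stacks has order $m$.

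If (3) makes the closed loop asymptotically stable, its *gain* $\gamma$ is the supremum of $\|x(k)\|$ over $k$ and admissible $d$, from zero initial state. The infimum of $\gamma$ over these controllers is denoted by $\gamma_m^*$.

### 2.3 Differentiation index

Set $b_0=a$ and $r_0=0$. Observability means $\gcd(b_0,\dots,b_p)=1$, so every polynomial $q$ has representations
$$q=\pi_0a+\pi_1b_1+\dots+\pi_pb_p.\tag{4}$$

**Definition 1.** The *index* of a polynomial $q$ and the *cost* of a vector $c$ are
$$\iota(q)=\min\max_{1\le i\le p}(\deg\pi_i-r_i),\qquad J(c)=\min\sum_{i=0}^p\Delta^{r_i}\tau^{-\deg\pi_i},$$
where the minima run over the representations (4) of $q$ and of $c$, respectively.

The index depends only on $q\bmod a$. For $c\neq0$, it is the least integer $j$ such that $c^\top$ lies in the span of the rows $C_iA^l$, $0\le l\le r_i+j$. The cost is monotone in the degrees when $\tau<1$. By Dickson's lemma, one finite list of representations therefore attains the minimum for all $\tau<1$ and all $N$.

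In a representation of $c$ we have $\deg\pi_0\le\max_{i\ge1}(\deg\pi_i-r_i)$. Equality holds if $p=1$ and $\deg\pi_1\ge r$. Consequently,
$$J(c)\asymp\tau^{-\iota(c)}\quad\text{for fixed }N,\tag{5}$$
$$1+\tau^jJ(c)\asymp1+\tau^{j-\iota(c)}\quad\text{uniformly in }N,\text{ if }p=1\text{ and }j\ge0.\tag{6}$$

The first lemma shows that a matched disturbance can imitate independent sensor errors while hardly moving the state.

**Lemma 1.** *Let $|\nu_{ij}|\le M\Delta^{r_i}$ for $1\le i\le p$ and $j\in\mathbb Z$. There is a smooth $w$ with $b_i(D)w(j\Delta)=\nu_{ij}$ and $|D^lw|\lesssim M\Delta^{n-l}$ for each $l\ge0$. It vanishes on $|t-j\Delta|\le\Delta/2$ whenever $\nu_{1j}=\dots=\nu_{pj}=0$. In particular, $|a(D)w|\lesssim M$ and the state of $w$ is $O(M\Delta)$.*

**Proof.** Choose $\varphi_i\in C_c^\infty(-\frac12,\frac12)$ equal to $t^{n-r_i}/(n-r_i)!$ near zero, and put
$$w(t)=\sum_{i,j}\nu_{ij}\Delta^{n-r_i}\varphi_i(t/\Delta-j).$$
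At $j\Delta$ we have $D^{n-r_i}w=\nu_{ij}$, and the derivatives of all other orders vanish. The reduced form of the $b_i$ gives the required samples. The bounds follow by scaling. ∎

The second lemma produces motions that leave no trace in the samples. It is proved in Appendix A.

**Lemma 2.** *Fix $c\ne0$ and $m\ge1$. Consider a sequence of pairs $(\tau,N)$ with $\tau\to0$ and $\tau/J(c)\to0$. Along a subsequence there are a constant $K$, a vector $x^\circ$ with $c^\top x^\circ=1$, and smooth functions $z$ such that:*

1. *$|a(D)z|\le K/J(c)$ on $[-m\tau,m\tau]$;*
2. *$b_i(D)z(j\Delta)=0$ for $1\le i\le p$ and $|j|\le mN$;*
3. *the state of $z$ at $t=0$ tends to $x^\circ$.*

## 3 Accuracy of MRSE and of event-triggered SMC

We first determine the best accuracy available from one stack of samples, and then the resulting sliding band.

### 3.1 Minimax estimation error

Define
$$e^*(c)=\inf_\Phi\ \sup_{x(0),u(0),d}\big|\Phi(Y_1,u(0))-c^\top x(\tau)\big|,$$
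where $\Phi$ ranges over all functions.

**Theorem 1.** *For every fixed $c$, uniformly in $N\ge n$,*
$$\tau+e^*(c)\asymp\tau+J(c).$$
*Both $c^\top x(\tau)$ and $c^\top A_\tau x(\tau)$ have linear estimators with error $\lesssim(\tau+J(c))\|d\|_\infty$.*

The proof is in Appendix A. When the output is observed continuously, exact reconstruction under unknown inputs is governed by the invariant zeros [13]. With samples, the error can diverge even when there are no zeros (Example 3).

Theorem 1 also provides a benchmark for the two standard estimators.

**Proposition 1.** *Let $p=1$ and $r<n$, let $N\ge n$ be fixed, and suppose that $A$ is not nilpotent. The worst-case state error of the shift operator MRSE has order $\tau^{r+1-n}$, which is optimal. That of the delta operator MRSE has order $\tau^{r+1-N}$.*

**Proof.** The disturbance contributes $O(\tau^r)$ to $Y_1$ and $O(\tau)$ to $x(\tau)$. An exact MRSE thus has error $O(\|L_y\|\tau^r+\tau)$. Clearly $\|L_y^\delta\|\lesssim\tau^{1-N}$. The pseudoinverse is a left inverse of least norm, so comparison with the delta formula on the first $n$ samples gives $\|L_y^d\|\lesssim\tau^{1-n}$. The row $CA^{n-1}$ has index $n-1-r\ge0$. By Theorem 1, no estimator has a smaller error order than $\tau^{r+1-n}$.

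For the remaining lower bound, apply Lemma 1 with the single nonzero sample $\Delta^r$ at time $(N-1)\Delta$. The disturbance is $O(1)$ and $x(\tau)=0$, whereas the delta estimate is
$$\Delta^{r+1-N}\big[(C_o^\top C_o)^{-1}(CA^{N-1})^\top+o(1)\big].$$
By observability, $CA^{N-1}=0$ would imply $A^{N-1}=0$, which is excluded. ∎

**Remark 1.** The two estimators coincide for $p=1$ and $N=n$. Under the hypotheses of Proposition 1, each further sample costs the delta estimator a factor $1/\tau$, although its observability matrix stays well conditioned.

### 3.2 Band of the event-triggered SMC

Fix $\alpha>0$, $\sigma\in(0,1)$ and a sliding variable $s=c^\top x$ with $c^\top B=1$. The controller of [3] is
$$u(k)=-(c^\top B_\delta)^{-1}\big(c^\top A_\delta\bar x(k_i)+\epsilon\operatorname{sgn}c^\top\bar x(k_i)\big),\qquad k_i\le k<k_{i+1},$$
$$k_{i+1}=\inf\{k>k_i:\|c\|\,\|A_\delta\|\,\|\bar x(k_i)-\bar x(k)\|\ge\sigma\alpha\}.$$
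We start it at $k_0=1$, with $u(0)$ arbitrary. Its *band* $\Omega$ is the supremum of $\limsup_k|s(k)|$ over initial conditions and disturbances. Let $\Omega^*$ be the infimum of $\Omega$ over all exact MRSEs and all $\epsilon>\alpha$. The latter inequality is implied by the gain condition in [3].

**Theorem 2.** *For fixed $c$, $\alpha$ and $\sigma$, uniformly in $N\ge n$,*
$$1+\Omega^*\asymp1+J(c).$$
*In particular, if $N$ is fixed and $\iota(c)\ge1$, then $\Omega^*\asymp\tau^{-\iota(c)}$.*

The proof is in Appendix B. The lower bound uses only $\tau$-periodic disturbances.

## 4 Optimal gain of multi-rate output feedback

A large estimation error need not by itself produce a large closed-loop gain. A controller might avoid the poorly estimated directions, use them weakly, or filter the error. This section determines how much such measures can achieve.

### 4.1 Fixed number of samples

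Let $\mathcal H_m$ be the set of Hurwitz polynomials of degree $n+m$, and define
$$\ell_m=\max\Big\{0,\ \min_{q\in\mathcal H_m}\iota(q)-m+1\Big\}.\tag{7}$$
Equivalently, $\ell_m$ is the least integer $\ell\ge0$ such that some $q\in\mathcal H_m$ has a representation (4) with $\deg\pi_i\le r_i+m-1+\ell$ for $1\le i\le p$.

**Theorem 3.** *Consider (1) under Assumptions 1 and 2, and fix $m\ge1$ and $N\ge n$. The optimal gain of the controllers (3) satisfies*
$$1+\gamma_m^*\asymp\tau^{-\ell_m}.$$
*It remains bounded as $\tau\to0$ if and only if (1) is stabilized by a proper continuous-time linear time-invariant controller of order $m$ with inputs $D^jy_i$, $0\le j<r_i$, $1\le i\le p$.*

The proof is in Appendix C. The optimal order is attained by a discretized continuous-time controller fed by $y(k\tau)$ and by the multi-rate estimate of one scalar.

**Remark 2.** The effect is invisible when $d$ is constant in each input period. In that case the delta MRSE has error $-L_u^\delta d(k-1)$, with $L_u^\delta$ bounded [3]. Hence $u=F\bar x$, with $A+BF$ Hurwitz, has bounded gain for every plant.

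**Remark 3.** Bounds on finitely many derivatives of $d$ do not in general remove the effect. Restrict $d$ by $|D^jd|\le1$ for $0\le j\le\beta$. Appendix C also shows that, for fixed $N$ and $\ell_m>\beta$, every stabilizing controller (3) has gain $\gtrsim\tau^{\beta-\ell_m}$ on this class.

For one output, the exponent is related to the parity interlacing property of Youla, Bongiorno and Lu [14], whose sign-counting argument we use next. Let $\zeta_1<\dots<\zeta_j$ be the nonnegative real zeros of $b$. Let $\mu$ be the number of sign changes in $a(\zeta_1),\dots,a(\zeta_j),a(+\infty)$.

**Proposition 2.** *If $p=1$, then $\mu-m\le\ell_m\le\max\{0,n-r-m\}$. If $b$ has no zeros in the closed right half-plane, then $\ell_m=0$.*

**Proof.** Every $q$ has a representation with $\deg\pi_1\le n-1$, which gives the upper bound. In the minimum phase case, $(\lambda+1)^ma+K(\lambda+1)^{r+m-1}b$ is Hurwitz for large $K$.

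For the lower bound, take a monic $q\in\mathcal H_m$ with $\deg\pi_1\le r+m-1+\ell_m$. Then $\pi_0(\zeta_i)a(\zeta_i)=q(\zeta_i)>0$. If $\ell_m=0$, then $\pi_0$ is monic of degree $m$ and has at least $\mu$ sign changes. If $\ell_m\ge1$, it has degree at most $m-1+\ell_m$ and at least $\mu-1$ sign changes. Both cases give $\ell_m\ge\mu-m$. ∎

For $a=\prod_{j=0}^{n-1}(\lambda-2j)$ and $b=\prod_{j=1}^{n-1}(\lambda-2j+1)$ we have $\mu=n-1$, so $\ell_m=\max\{0,n-1-m\}$. Every exponent therefore occurs.

### 4.2 Growing number of samples

Let $\overline{\mathcal H}_m$ consist of the nonzero polynomials of degree at most $n+m$ with no root in the open right half-plane. Put
$$J_m=\min_{q\in\mathcal H_m}J(q\bmod a),\qquad \underline J_m=\min_{q\in\overline{\mathcal H}_m}J(q\bmod a).$$

**Theorem 4.** *For fixed $m\ge1$, uniformly in $N\ge n$,*
$$1+\tau^{m-1}\underline J_m\ \lesssim\ 1+\gamma_m^*\ \lesssim\ 1+\tau^{m-1}J_m.\tag{8}$$
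*For $p=1$, given $n$ and $r$, and Lebesgue almost every pair $(a,b)$, we have $1+\gamma_m^*\asymp\tau^{-\ell_m}$ uniformly in $N\ge n$.*

The proof is in Appendix D. We do not claim that the two sides of (8) agree for every plant.

## 5 Examples

The following orders are obtained analytically from the results above.

### 5.1 Example 1

The two plants simulated in [3] have transfer functions $7/\lambda^4$ and $(5\lambda+4)/(\lambda^3+2\lambda^2+2\lambda+1)$. Both have $\ell_1=0$, so neither exhibits the obstruction of Theorem 3.

For the second plant, the choice $N=3$ made in [3] gives a bounded estimation error. With $N=4$, Proposition 1 shows that the error of the delta MRSE grows like $1/\tau$, while that of the shift MRSE remains bounded.

### 5.2 Example 2

An inverted pendulum on a cart, with the cart position measured, has
$$a=\lambda^2(\lambda^2-\omega_1^2),\qquad b=\lambda^2-\omega_0^2,\qquad0<\omega_0<\omega_1.$$
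Every nonconstant monic Hurwitz polynomial satisfies $q(\omega_0)>q(-\omega_0)$. If $\ell_1=0$, there is such a $q$ with $\pi_0$ monic of degree one. Then $q(\omega_0)-q(-\omega_0)=2\omega_0a(\omega_0)<0$, a contradiction. Proposition 2 now gives $\ell_1=1$ and $\ell_2=0$. For fixed $N$, every stabilizing controller with the structure of [1] thus has gain $\gtrsim1/\tau$, and one more controller state permits bounded gain.

A stable sliding surface corresponds to a Hurwitz cubic $c$. If $\iota(c)\le0$, then $\pi_0$ is constant and $c(\omega_0)=c(-\omega_0)$, which is impossible. Hence $\iota(c)=1$. By Theorem 2 and (6), $\Omega^*\asymp1/\tau$ for every fixed stable surface, uniformly in $N$.

### 5.3 Example 3

Let $a=\lambda^5$, $b_1=\lambda^4$ and $b_2=\lambda^3+1$. This plant has no invariant zeros. Take $c=1$, which corresponds to the first state.

In any representation, $\pi_2\equiv1-\lambda^3\pmod{\lambda^4}$. Hence $\lambda\pi_0+\pi_1$ has degree at least two, and $J(c)\ge\min\{\tau^{-1},\Delta\tau^{-2}\}=1/(N\tau)$. The identity $1=\lambda^2b_1+(1-\lambda^3)b_2$ gives $J(c)\le2/(N\tau)$. The minimax error therefore stays bounded exactly when $\Delta=O(\tau^2)$.

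## 6 Conclusion

For single-input plants and a fixed number of samples, the optimal gain of linear time-invariant multi-rate controllers of a given order either stays bounded or grows as an integer power of the sampling rate. The power is the least excess differentiation needed in a stabilizing Bézout identity. Related identities determine the growth of the minimax estimation error and of the event-triggered sliding band. For almost every single-output plant, the growth cannot be reduced by faster sensing, although enough controller states always remove it. Multi-input plants, and the exact closed-loop order for growing $N$ when the bounds in (8) differ, remain open.

## Appendix A. Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Write $J=J(c)$. For $0\le i\le p$, let $\kappa_i$ be the least nonnegative integer with
$$\Delta^{r_i}\tau^{-\kappa_i}\ge J/(p+1).\tag{A.1}$$
No representation of $c$ has $\deg\pi_i<\kappa_i$ for all $i$, since its cost would be less than $J$. Pass to a subsequence on which each $\kappa_i$ is constant or tends to infinity, and call the limit $\kappa_i^*$. Then $c$ lies outside the subspace
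$$\mathcal Q=\Big\{\sum_{i=0}^p\pi_ib_i:\deg\pi_i<\kappa_i^*\Big\}.$$

Choose a linear functional $\Lambda$ on the polynomials that vanishes on $\mathcal Q$ and has $\Lambda c=1$. If all $\kappa_i^*$ are finite, choose it to vanish on all high powers of $\lambda$. Otherwise it vanishes on the multiples of some $b_i$, so $\Lambda(\lambda^j)$ obeys a linear recurrence. In both cases
$$z^\circ(t)=\sum_{j\ge0}\Lambda(\lambda^j)\,t^j/j!$$
is entire, and $f(D)z^\circ(0)=\Lambda f$ for every polynomial $f$. Its initial state $x^\circ$ satisfies $c^\top x^\circ=1$.

The function $b_i(D)z^\circ$ vanishes to order at least $\kappa_i^*$ at zero, and identically if $\kappa_i^*=\infty$. By (A.1), it is $O(\Delta^{r_i}/J)$ on $[-m\tau,m\tau]$ for $0\le i\le p$. Lemma 1, with $M=O(1/J)$, gives a function $w$ with the same output samples on this interval. Take $z=z^\circ-w$. The state of $w$ is $O(\Delta/J)\to0$, so all three claims follow. ∎

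**Lower bound in Theorem 1.** If the bound fails, there is a sequence with $\tau\to0$ and $(\tau+e^*(c))/J(c)\to0$. Restrict the motions of Lemma 2 to $[-\tau,0]$ and multiply them by $\pm J(c)/K$. Both are admissible with $u=0$, and both give zero samples. Their final values of $c^\top x$ are $\pm(1+o(1))J(c)/K$. Every estimator errs by at least $(1+o(1))J(c)/K$ on one of them, a contradiction. This last step is the usual two-point argument of optimal recovery [15].

**Upper bound in Theorem 1.** Subtracting the known response to $u(0)$, we may assume $u=0$. Let $\mathcal E=\ker a(D)$. After time is rescaled by $\tau$ or by $\Delta$, this space has a basis converging locally uniformly to $1,t,\dots,t^{n-1}$. We use this fact twice.

First, on $[l\Delta,(l+1)\Delta)$ let $\hat y_i$ be the element of $\mathcal E$ that interpolates $y_i$ at the $n$ consecutive sampling instants starting from $l'\Delta$, where $l'=\min\{l,N-n\}$. This interpolation is uniformly bounded. On $[l'\Delta,(l'+n)\Delta]$, the output $y_i$ is an element of $\mathcal E$ plus a forced response of size $O(\Delta^{r_i})\|d\|_\infty$. Hence
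$$|\hat y_i-y_i|\lesssim\Delta^{r_i}\|d\|_\infty\quad\text{on }[0,\tau).$$

Second, let $t_*\in\{\tau,2\tau\}$. There is $\phi\in C_c^\infty(0,\tau)$ with $\int\phi f=f(t_*)$ for all $f\in\mathcal E$ and $\|D^j\phi\|_{L^1}\lesssim\tau^{-j}$ for each $j$. Indeed, take fixed $\phi_0,\dots,\phi_{n-1}\in C_c^\infty(0,1)$ biorthogonal to the monomials, and seek $\phi$ as a combination of the functions $\tau^{-1}\phi_j(t/\tau)$. The linear system for the coefficients has a bounded right side and a matrix tending to the identity.

Choose an optimal representation of $c$ from the finite list, and use the estimator
$$\Phi=\sum_{i=1}^p\int_0^\tau(\pi_i(-D)\phi)\,\hat y_i\,\mathrm dt.$$
Integration by parts gives
$$\int\phi\,c^\top x=\int(\pi_0(-D)\phi)\,d+\sum_{i=1}^p\int(\pi_i(-D)\phi)\,y_i.$$
Thus $|\Phi-\int\phi\,c^\top x|\lesssim J(c)\|d\|_\infty$. Finally, $x(t)=e^{A(t-\tau)}x(\tau)+O(\tau)\|d\|_\infty$, so
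$$\int\phi\,c^\top x=c^\top e^{A(t_*-\tau)}x(\tau)+O(\tau)\|d\|_\infty.$$
The two values of $t_*$ give the two estimators. ∎

## Appendix B. Proof of Theorem 2

Put $e=\bar x-x$, $\bar e(k)=\bar x(k_i)-\bar x(k)$ and $f(k)=c^\top\Gamma d_k-c^\top A_\delta e(k)$. For $k\ge1$,
$$\delta s=-\epsilon\operatorname{sgn}(s+c^\top e+c^\top\bar e)+f-c^\top A_\delta\bar e.\tag{B.1}$$
The trigger ensures $|c^\top A_\delta\bar e|\le\sigma\alpha$ and $|c^\top\bar e|\le\alpha_0$, where $\alpha_0=\sigma\alpha/\|A_\delta\|\lesssim1$.

**Lower bound.** For an exact MRSE, $e(k)$ is a linear function of $d_{k-1}$. There is therefore a profile $w$, with $\|w\|_\infty\le1$, for which $c^\top e=L\ge e^*(c)/2$. Apply $d_k=\xi w$ for all $k$, where $0<\xi\le1$. Then $c^\top e=\xi L$ and $f=\xi f_0$ for a constant $f_0$.

Let $\xi_0=(1-\sigma)/2$, and suppose that $\xi_0L>\Omega+\alpha_0$. For $\xi\in\{\xi_0,1\}$, the sign in (B.1) is eventually $+1$. Since $s$ is bounded, averaging (B.1) gives
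$$|\xi f_0-\epsilon|\le\sigma\alpha<\sigma\epsilon.$$
The case $\xi=1$ yields $f_0<2\epsilon$. Then $\xi_0f_0<(1-\sigma)\epsilon$, contradicting the case $\xi=\xi_0$. Hence $\Omega\ge\xi_0e^*(c)/2-\alpha_0$, and Theorem 1 applies.

**Upper bound.** Since $c^\top A_\delta=(c^\top A_\tau-c^\top)/\tau$, Theorem 1 provides an exact MRSE with
$$|c^\top e|\lesssim1+J(c),\qquad|c^\top A_\delta e|\lesssim(1+J(c))/\tau.$$
To construct it when $c^\top$ and $c^\top A_\delta$ are independent, complete them to a basis and use any exact estimates for the other coordinates. When they are dependent, do the same with $c^\top$ alone, and the second bound follows from the first.

Choose $W\asymp(1+J(c))/\tau$ with $W\ge\sup|f|+\alpha$, and set $\epsilon=2W$. Always $|\delta s|\le3W$. Whenever $|s|>R:=\sup|c^\top e|+\alpha_0$, we also have $\delta s\operatorname{sgn}s\le-W$. Thus the interval $|s|\le R+3\tau W$ is reached and is invariant. Its width is $O(1+J(c))$. ∎

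## Appendix C. Proof of Theorem 3

### C.1 Upper bound

We prove the upper bound in (8), which gives the one in Theorem 3 by (5). By Dickson's lemma, finitely many polynomials and representations suffice to attain $J_m$. We may therefore treat a fixed monic $q=g_0a+c\in\mathcal H_m$, with $\deg c<n$, and a fixed representation $c=\sum_{i=0}^p\pi_ib_i$.

Write $\pi_i=\lambda^{m-1}\pi_i'+\pi_i''$ with $\deg\pi_i''\le m-2$, and put $f=\sum_{i=0}^p\pi_i'b_i$. The polynomial $\lambda^{m-1}f=c-\sum_{i=0}^p\pi_i''b_i$ has degree at most $n+m-2$. Hence $\deg f<n$, and
$$J(f)\le\tau^{m-1}\sum_{i=0}^p\Delta^{r_i}\tau^{-\deg\pi_i}.\tag{C.1}$$

The polynomial $g_0+\pi_0''$ is monic of degree $m$. The controller
$$(g_0+\pi_0'')(D)u=-D^{m-1}f^\top x-\sum_{i=1}^p\pi_i''(D)y_i$$
therefore has a realization $\dot\eta=A_0\eta+B_1f^\top x+B_2y$, $u=C_0\eta$, of order $m$. Its closed-loop matrix $\mathcal A$ has characteristic polynomial $q$. Implement it as
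$$\delta\eta(k)=A_0\eta(k)+B_1\Phi(Y_{k+1},u(k))+B_2y(k\tau),\qquad u(k)=C_0\eta(k),$$
where $\Phi$ is the linear estimator of $f^\top x(k+1)$ from Theorem 1. This has the form (3).

The joint state $X=(x,\eta)$ satisfies $\delta X=(\mathcal A+O(\tau))X+v$, where $\|v\|\lesssim(1+J(f))\|d\|_\infty$. In a Lyapunov norm for $\mathcal A$, the transition matrix has norm at most $1-\kappa\tau$ for some $\kappa>0$. Thus the loop is stable and $\gamma\lesssim1+J(f)$. Now apply (C.1).

### C.2 Lower bound

Assume $\ell_m\ge1$, and take any stabilizing controller (3). The constants below are independent of this controller. Its input–output relation is
$$g(\delta)u(k)=\sum_{i=1}^p\sum_{l=0}^{N-1}h_{il}(\delta)\,y_i(k\tau+l\Delta),\tag{C.2}$$
where $g$ is the characteristic polynomial of $(A_c-I)/\tau$ and $\deg h_{il}\le m-1$. Terms with $h_{il}=0$ are omitted. In the delta variable $\theta$, the transfer function from $u$ to the sample $(i,l)$ is
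$$W_{il}(\theta)=C_ie^{Al\Delta}(\theta I-A_\delta)^{-1}B_\delta+C_i\int_0^{l\Delta}e^{At}B\,\mathrm dt.$$
With $a_\tau(\theta)=\det(\theta I-A_\delta)$, the closed-loop characteristic polynomial is
$$q_\tau=a_\tau\Big(g-\sum h_{il}W_{il}\Big).\tag{C.3}$$
It has degree $n+m$, and its roots satisfy $|1+\tau\theta|<1$. We show that a small gain would allow $q_\tau$ to be converted into a Hurwitz polynomial whose index contradicts (7).

*Step 1: sensor errors.* Let $z_\nu$ be the response from rest, with $d=0$, when errors $|\nu(k)|\le\Delta^{r_i}$ are added to the sample $(i,l)$ for $k\ge1$. Let $w$ be the corresponding function of Lemma 1. Then $z_\nu+w$ is the noise-free closed-loop response to $d=a(D)w$, because the controller receives the same data in both situations. The sampled state of $z_\nu$ is consequently $O(1+\gamma)$.

The transfer function from $\nu$ to $x$ is $h_{il}(\theta)\operatorname{adj}(\theta I-A_\delta)B_\delta/q_\tau(\theta)$. Moreover,
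$$\operatorname{adj}(\theta I-A_\delta)B_\delta=T_\tau(1,\theta,\dots,\theta^{n-1})^\top,\qquad T_\tau\to I.\tag{C.4}$$
The peak gain of a stable scalar system bounds its frequency response. Applying this to each component gives
$$|h_{il}(\theta)|(1+|\theta|)^{n-1}\lesssim M_i|q_\tau(\theta)|\quad\text{for }|1+\tau\theta|=1,\tag{C.5}$$
where $M_i=(1+\gamma)\tau^{-r_i}$.

*Step 2: passage to continuous time.* Put $\vartheta(\lambda)=(e^{\lambda\tau}-1)/\tau$. Let $f=f_0\prod_j(\theta-\theta_j)$ be nonzero of degree at most $n+m$, and let $\varepsilon\in\{1/10,1/2\}$. Define the real polynomial $f^{[\varepsilon]}(\lambda)$ by replacing each factor $\theta-\theta_j$ with
$$\begin{cases}\lambda-\lambda_j,\quad\lambda_j=\tau^{-1}\log(1+\tau\theta_j),&\text{if }|\tau\theta_j|\le\varepsilon,\\ |\theta_j|(1+\tau\lambda),&\text{otherwise.}\end{cases}$$
The ratio $f(\vartheta(\lambda))/f^{[\varepsilon]}(\lambda)$ is analytic on $|\tau\lambda|\le1/4$, and
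$$\Big|\frac{f\circ\vartheta}{f^{[\varepsilon]}}\Big|\lesssim1\ \text{ on }|\tau\lambda|\le\tfrac14,\qquad\Big|\frac{f\circ\vartheta}{f^{[\varepsilon]}}\Big|\gtrsim1\ \text{ on }|\tau\lambda|\le\tfrac\varepsilon2.\tag{C.6}$$
Indeed, a factor of the first kind contributes $(e^{\tau\lambda}-e^{\tau\lambda_j})/(\tau\lambda-\tau\lambda_j)$ with $|\tau\lambda_j|\le\log2$. Its modulus lies between positive absolute constants. For a factor of the second kind, use $|\tau\theta_j|>\varepsilon$, together with $|\tau\vartheta|\le0.3$ on the first disc and $|\tau\vartheta|\le0.6\varepsilon$ on the second.

Set $P=q_\tau^{[1/10]}$ and $H_{il}=h_{il}^{[1/2]}$. Then $P\in\mathcal H_m$ and $\deg H_{il}\le m-1$. We claim that
$$|H_{il}(\lambda)|(1+|\lambda|)^{n-1}\lesssim M_i|P(\lambda)|\quad\text{for }\operatorname{Re}\lambda=0.\tag{C.7}$$
On the segment $|\tau\lambda|\le1/4$ of the imaginary axis, this follows from (C.5), (C.6) and $|\vartheta(\lambda)|\asymp|\lambda|$.

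Let $P_0>0$ be the leading coefficient of $P$. Each root of $P$ satisfies $|\tau\lambda_j|\le0.11$ or $\tau\lambda_j=-1$. Hence $|P|\lesssim P_0\tau^{-n-m}$ on the segment, and $|P|\gtrsim P_0|\lambda|^{n+m}$ on the rest of the axis. The polynomial $H_{il}(\lambda)(1+\lambda)^{n-1}$ has degree less than $n+m$ and is $O(M_iP_0\tau^{-n-m})$ on the segment. By equivalence of norms for polynomials in $\tau\lambda$, it is $O(M_iP_0|\lambda|^{n+m})$ on the rest of the axis. This proves (C.7).

*Step 3: an analytic Bézout identity.* Work on the disc $|\tau\lambda|\le1/20$, which contains the spectrum of $A$ for small $\tau$. The function
$$\chi_l(\zeta,\lambda)=e^{\zeta l\Delta}\,\frac{\vartheta(\zeta)}{\zeta}\,\frac{\lambda-\zeta}{\vartheta(\lambda)-\vartheta(\zeta)}$$
is analytic when both variables lie in this disc. The first term of $W_{il}(\vartheta(\lambda))$ equals $C_i\chi_l(A,\lambda)(\lambda I-A)^{-1}B$. Since $\chi_l(\zeta,\lambda)-\chi_l(\lambda,\lambda)$ is divisible by $\lambda-\zeta$,
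$$W_{il}(\vartheta(\lambda))=e^{\lambda l\Delta}\,\frac{1-e^{-\lambda\tau}}{\lambda\tau}\,\frac{b_i(\lambda)}{a(\lambda)}+\text{an analytic function}.$$
The ratio $(a_\tau\circ\vartheta)/a$ is analytic and bounded, as it consists of factors of the first kind in Step 2. Multiplying (C.3) by $P/(q_\tau\circ\vartheta)$ therefore gives
$$P=\psi a+\sum H_{il}\,\rho_{il}\,b_i,\tag{C.8}$$
where $\psi$ is analytic and
$$\rho_{il}=-\frac{P}{q_\tau\circ\vartheta}\cdot\frac{h_{il}\circ\vartheta}{H_{il}}\cdot\frac{a_\tau\circ\vartheta}{a}\cdot e^{\lambda l\Delta}\,\frac{1-e^{-\lambda\tau}}{\lambda\tau}.$$
By (C.6), each $\rho_{il}$ is analytic and $O(1)$ on the disc. It is real on the real axis.

*Step 4: truncation.* Let $S_{il}$ be the Taylor polynomial of $\rho_{il}$ at zero through degree $r_i+\ell_m-1$. Cauchy's estimates give $\rho_{il}-S_{il}=O(\tau^{r_i+\ell_m})$ on any fixed disc. Let $R_{il}$ be the polynomial of degree less than $n$ that interpolates $(\rho_{il}-S_{il})b_i$ at the roots of $a$, with multiplicities. Its coefficients are real and $O(\tau^{r_i+\ell_m})$. By (C.8),
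$$\tilde P:=P-\sum H_{il}R_{il}\equiv\sum H_{il}S_{il}b_i\pmod a.$$
Thus $\iota(\tilde P)\le m+\ell_m-2$, and (7) shows that $\tilde P\notin\mathcal H_m$.

On the other hand, $\deg(P-\tilde P)\le n+m-2$, and (C.7) gives
$$|P-\tilde P|\le K(1+\gamma)\tau^{\ell_m}|P|\quad\text{on the imaginary axis}.$$
If $K(1+\gamma)\tau^{\ell_m}<1$, every convex combination of $P$ and $\tilde P$ has degree $n+m$ and no imaginary root. Then $\tilde P$ is Hurwitz, a contradiction. Hence $1+\gamma\ge\tau^{-\ell_m}/K$.

The gain entered only in Step 1, where the disturbance satisfies $|D^jd|\lesssim\tau^{-j}$. For the class in Remark 3, the same proof therefore applies with $1+\gamma\tau^{-\beta}$ in place of $1+\gamma$. This proves that remark.

### C.3 Boundedness criterion

A proper controller of order $m$ with the stated inputs has the form $g(D)u=-\sum_{i}\sum_{j<r_i}g_{ij}(D)D^jy_i$, where $g$ is monic of degree $m$ and $\deg g_{ij}\le m$. Conversely, every such relation has an order $m$ realization in observer form. The closed-loop characteristic polynomial is $ga+\sum_i\pi_ib_i$, where $\pi_i=\sum_{j<r_i}\lambda^jg_{ij}$ ranges over all polynomials of degree at most $r_i+m-1$. These characteristic polynomials are exactly the monic $q$ of degree $n+m$ with $\iota(q)\le m-1$. One of them is Hurwitz if and only if $\ell_m=0$. ∎

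## Appendix D. Proof of Theorem 4

The upper bound was proved in Appendix C.1.

**Lower bound.** If it fails, there is a sequence of pairs $(\tau,N)$ and stabilizing controllers with
$$\tau\to0,\qquad\frac{1+\gamma}{\tau^{m-1}\underline J_m}\to0.\tag{D.1}$$
Scale (C.2) and (C.3) so that the coefficient vector of $q_\tau$ has norm one. Along a subsequence $q_\tau\to q$, and $q\in\overline{\mathcal H}_m$ by Hurwitz's theorem. Put $c=q\bmod a$. Then $J(c)\ge\underline J_m\to\infty$, so $c\ne0$.

For any trajectory of $\dot x=Ax+Bv$, each output sample in period $k$ is a linear function of $x(k)$ and $v_k=v(k\tau+\cdot)$. Repeated use of $\delta x=A_\delta x+\Gamma v_k$ gives an identity
$$\sum h_{il}(\delta)y_i(k\tau+l\Delta)=Fx(k)+\sum_{j=0}^{m-1}G_j\,\delta^jv_k,\tag{D.2}$$
where $F$ is a row vector and the $G_j$ are bounded functionals on $L^\infty(0,\tau)$. With $G(\theta)=\sum_j\theta^jG_j$, equation (C.3) becomes
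$$q_\tau=(g-G\mathbf 1)a_\tau-F\operatorname{adj}(\theta I-A_\delta)B_\delta.$$
Taking remainders modulo $a_\tau$ and using (C.4) gives $F\to-c^\top$.

Fix a real $\theta>\|A\|+1$, and apply $d_k=(1+\tau\theta)^kw$ for $k\le0$, with $\|w\|_\infty\le1$. The closed-loop response is $(x(k),u(k))=(1+\tau\theta)^k(X,U)$. Truncating the remote past and using stability gives $\|X\|\le\gamma$. Then (2) gives $|U|\lesssim1+\gamma$. Eliminating $X$ from (2), (C.2) and (D.2) yields
$$G(\theta)w=\frac{q_\tau(\theta)}{a_\tau(\theta)}U-F(\theta I-A_\delta)^{-1}\Gamma w.$$
Thus $\|G(\theta)\|\lesssim1+\gamma$. Interpolation at $m$ such values of $\theta$ gives $\|G_j\|\lesssim1+\gamma$ for every $j$.

Now insert the motions of Lemma 2 into (D.2) at $k=0$, with $v=a(D)z$. The left side vanishes, and $Fx(0)\to-1$. The last sum is $O\big((1+\gamma)\tau^{1-m}/J(c)\big)$, which tends to zero by (D.1). This contradiction proves (8).

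**Almost every single-output plant.** Define $\underline\ell_m$ by (7) with $\overline{\mathcal H}_m$ in place of $\mathcal H_m$. By (6) and (8), it suffices to prove $\underline\ell_m=\ell_m$ almost everywhere.

Outside a proper algebraic set of pairs $(a,b)$, the Euclidean algorithm produces remainders of all degrees $n-r-1,\dots,0$. Consider such a pair, and for $j\ge r$ put
$$\mathcal V_j=\{\pi_0a+\pi_1b:\deg\pi_1\le j\}.$$
The remainder of degree $n-1-i$ has $\deg\pi_1=i$. Together with $b,\dots,\lambda^{r-1}b$ and the multiples of $a$, these remainders supply members of $\mathcal V_j$ of every degree at least $\max\{0,n-1-j\}$. No smaller degree occurs among its nonzero members, because those of degree less than $n$ span a space of dimension $\min\{j+1,n\}$.

A Hurwitz member of $\mathcal V_j$, including a nonzero constant, can therefore be raised in degree within $\mathcal V_j$ while remaining Hurwitz. It suffices to add a small multiple of a member of the next degree with the same leading sign.

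Let $\ell(t)$ and $\underline\ell(t)$ be the two exponents of the translated pair $(a(\lambda+t),b(\lambda+t))$. Translation preserves the property of the Euclidean algorithm and all degrees in (4). If $q\in\overline{\mathcal H}_m$ and $\varepsilon>0$, then $q(\lambda+\varepsilon)$ is Hurwitz. Raising its degree to $n+m$ gives
$$\ell(t+\varepsilon)\le\underline\ell(t)\le\ell(t).$$
So $\ell$ is nonincreasing. It is also integer-valued and, by Proposition 2, bounded. Hence $\underline\ell(t)=\ell(t)$ for all but finitely many $t$.

The exceptional set of pairs is semialgebraic, and therefore measurable. The coefficient of $\lambda^{n-1}$ in $a$ is a global coordinate along the translation orbits. By Fubini's theorem, the exceptional set has measure zero. ∎
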